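# The Exact Value of Information Maximization: A Square-root Law for Semi-supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine what the *information maximization principle* guarantees when there are far fewer labels than features. Consider a linear or kernel model with $D$ features and bounded moment ratios. Let $\varepsilon$ be the normalized gap between its *squared-loss mutual information* (SMI) and the largest possible value. For any $\eta,\delta>0$, we prove that $O(D^{1/2+\eta})$ labels and polynomially many unlabeled points give squared loss and classification error at most $\frac{\pi}{\pi-2}\varepsilon+\delta$. No cluster, margin, manifold or mixture assumption is made. The constant cannot be improved with $o(D)$ labels, and the squared-loss bound fails with $o(\sqrt D)$ labels. A polynomial-time algorithm attains the same bound with $O(D^{3/4})$ labels. In contrast, supervised learning and convex SMI regularization can need $\Omega(D)$ labels even when $\varepsilon=0$.

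## 1. Introduction

Unlabeled data help a learner when some assumption ties the labels to the inputs. The *information maximization principle* (IMP) assumes that the model contains a correct classifier whose output is highly informative about its input. It underlies entropy regularization (Grandvalet & Bengio, 2004) and discriminative clustering (Gomes et al., 2010).

Niu et al. (2013) put IMP forward as an alternative to geometric assumptions. By measuring information with SMI, they obtained a convex method with a closed-form solution, called *SMI regularization* (SMIR). Their error bound, however, improves with the number of unlabeled points only if the labels of those points are revealed for evaluation. The underlying question remains: does high information, with no geometric assumption, reduce the number of labels needed?

We answer it exactly, under a moment condition on the features. For two balanced classes, SMI lies in $[0,1/2]$. When the number $l$ of labels satisfies $D^{1/2+\eta}\le l=o(D)$, the best classification error that can be guaranteed is asymptotically

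$$\min\Big\{\frac12,\ \frac{\pi}{\pi-2}\Big(\frac12-\mathrm{SMI}\Big)\Big\}.\tag{1}$$

Thus IMP guarantees learning from sublinearly many labels precisely when $\mathrm{SMI}>1/\pi$.

The reason is a central limit theorem that holds for every prior over labelings. After observations carrying slightly more than $\sqrt D$ bits, whatever is still unknown about the least-squares fit is approximately Gaussian at most inputs. A Gaussian variable explains at most the fraction $2/\pi$ of the variance of a binary variable. Any information beyond that fraction must therefore already have been learned.

Section 2 gives the setting and the algorithm. Section 3 states the upper and lower bounds, and Section 4 compares them with earlier work. The proofs are in the appendix.

## 2. Learning until the Residual is Gaussian

### 2.1. Preliminaries

Let $(X,Y)$ be an input and its label, with $Y\in\{1,\dots,c\}$. We receive $l$ labeled and $u$ unlabeled i.i.d. examples, and $n=l+u$. For an $\mathbb R^c$-valued predictor $q$, define

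$$R(q)=\mathbb E|e_Y-q(X)|^2,\qquad \mathrm{err}(q)=\Pr\{\arg\max\nolimits_y q_y(X)\ne Y\},$$

where $e_y$ is the $y$-th basis vector. Up to an additive constant, $R/2$ is the loss used in SMIR.

The *model* is a $D$-dimensional space $V$ of square-integrable functions, such as the span of $D$ kernel functions. Let $q^*$ minimize $R$ over $V^c$. Evaluating the SMI formula of Niu et al. (2013, Eq. (1)) at $q^*$ gives

$$\mathrm{SMI}_V=\frac c2\sum_y\|q^*_y\|_2^2-\frac12 .$$

Each $q^*_y$ is an orthogonal projection, so the *information gap* satisfies

$$\varepsilon:=\frac2c\Big(\frac{c-1}2-\mathrm{SMI}_V\Big)=R(q^*).$$

We do not assume balanced classes or a well-specified model. Our only assumption concerns the inputs: for an even integer $\nu$ and some $\kappa\ge1$,

$$\|v\|_\nu\le\kappa\|v\|_2\quad\text{for all }v\in V.\tag{M}$$

For polynomial kernels of fixed degree, (M) holds for every $\nu$ under every log-concave distribution, with $\kappa$ independent of the dimension (Carbery & Wright, 2001). It passes to mixtures with weights at least $w$, at the cost of a factor $w^{-1/2}$. It also allows features with only finitely many moments.

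Some such condition is necessary. If $V$ is spanned by the indicators of $D$ equally likely regions, every labeling of the regions has $\varepsilon=0$, and $\Omega(D)$ labels are needed.

Throughout, $\gamma=\pi/(\pi-2)\approx2.752$.

### 2.2. Basic model

We first treat one class on a fixed finite *pool* of inputs. Write $\mathbb E_x$ for the pool average, and take norms and inner products with respect to it, with $\|\cdot\|=\|\cdot\|_2$. Let $\Pi$ be the orthogonal projection onto $V$. Its kernel $k$ is defined by $(\Pi h)(x)=\mathbb E_{x'}k(x,x')h(x')$. Both are computed without labels.

Let $b$ be the unknown $\{0,1\}$-valued class indicator, and let $f=\Pi b$. The learner sees $b$ at independent uniform points of the pool. Its goal is to output a $[0,1]$-valued function $g$ such that

$$\mathbb E\|b-g\|^2\le\gamma\|b-f\|^2+\delta'\quad\text{for every }b.\tag{2}$$

Appendix A.3 turns such a learner into a multi-class probabilistic classifier for unseen inputs. The constant $\gamma$ comes from a classical inequality.

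**Lemma 1.** *Let $b\in\{0,1\}$ and a Gaussian variable $G$, possibly constant, have any joint distribution. Then $\operatorname{Var}b\le\gamma\operatorname{Var}(b-G)$.*

Estimating $f$ can take $\Omega(D)$ labels, but Lemma 1 shows that less is enough. We need only learn until the unknown part of $f(x)$ is Gaussian. Appendix B proves that this happens after $O(D^{1/2+\eta})$ bits.

### 2.3. Proposed algorithm

The efficient algorithm maintains an estimate $m\in V$, initially $0$, with unknown residual $r=f-m$. A block of $t$ unused labeled points gives an unbiased *copy* of $r$:

$$z=\frac1t\sum_{i=1}^t b(x_i)k(\cdot,x_i)-m.$$

Let $U$ be the positive semidefinite operator with kernel $k(x,x')^2$. Let $\Omega$ be the projection onto its eigenvectors with eigenvalue above $D^{3/4}$. The parameters $\rho,\omega,\theta,J,B$ are constants fixed in Appendix C, and $t=O(D^{3/4})$.

Repeat the following steps, with fresh copies, for at most $\lceil B^2/\theta^2\rceil$ rounds.

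1. Compute the variance profile $s=\Omega(z_1z_2)$. Products of functions are pointwise.
2. Partition the pool by the value of $(m(x),s(x))$. Use a grid of mesh at most $\omega$ on $[-1/\rho,1/\rho]^2$, together with three outer cells: $\{s>1/\rho\}$, $\{s<-1/\rho\}$ and the remainder.
3. For each cell indicator $a$ and each $1\le j\le J$, compute
$$\hat h=\Omega(j\,a\,z'_1\cdots z'_{j-1}),\qquad \hat F=\Pi\Big[a\,z_1\cdots z_j-\hat h\,\frac{z_1+\dots+z_j}{j}\Big].\tag{3}$$
For $j=0$, put $\hat F=\Pi a$. For each $\hat F$, compute $T=\langle\hat F,z\rangle$ with one more copy.
4. If some $|T|>3\theta$, choose one and update $m\leftarrow m+\operatorname{sign}(T)\,\theta\hat F/B^2$. Otherwise stop.

Finally, output the frequency of $b=1$ in each cell, estimated from one more block.

*Remark 1.* The statistic $T$ measures the failure of Stein's identity $\mathbb E\,r^{j+1}=j\,\mathbb E\,s\,r^{j-1}$ on a cell. A single copy can have noise of squared norm about $D/t\gg1$. The subtracted term in (3) cancels enough of this noise to make $\hat F$ accurate. Hence every violation of Gaussianity supplies a direction that reduces $\|r\|$.

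## 3. Generalization Error Bounds

In this section, (M) and $\varepsilon$ refer to the population, and the learner knows $V$ and $\kappa$.

**Theorem 1.** *For every $c\ge2$, $\delta>0$ and $\eta\in(0,1/2)$, there is an even $\nu$ with the following property. For every $\kappa$, there are a constant $C$ and a learner such that, whenever (M) holds,*

$$l\ge CD^{1/2+\eta}\quad\text{and}\quad u\ge CD^{\nu/2},$$

*the learner outputs class probabilities $\hat q$ with*

$$\mathbb E\,R(\hat q)\le\gamma\varepsilon+\delta,\qquad \mathbb E\,\mathrm{err}(\hat q)\le\gamma\varepsilon+\delta.\tag{4}$$

**Theorem 2.** *With $l\ge CD^{3/4}$ in place of $l\ge CD^{1/2+\eta}$, the same statement holds for a learner that uses $O(n^3)$ arithmetic operations per prediction. The constants depend only on $c,\delta,\kappa$.*

Call a sequence of problems with $D\to\infty$ *regular* if, for every $\nu$, (M) holds with $\kappa$ independent of $D$. Each lower bound below concerns the worst-case expected loss over a regular family with balanced classes.

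**Theorem 3.**

*(a) (The constant.) For every $c\ge2$ and $\varepsilon\in(0,\frac1{2\gamma}]$, there is a family with gap $\varepsilon$ on which every learner with $l=o(D)$ has both $R$ and $\mathrm{err}$ at least $\gamma\varepsilon-o(1)$. This holds even if the input distribution is known.*

*(b) (The exponent.) There is a binary family on which every learner with $l=o(\sqrt D)$ has $R\ge\gamma\varepsilon+0.01$ for large $D$. This too holds if the input distribution is known.*

*(c) (Supervised learning.) There is a binary family with $\varepsilon=0$ on which every learner with $u=0$ and $l=o(D)$ has $\mathrm{err}\ge1/2-o(1)$, even if it knows the feature covariance.*

*(d) (Linear methods.) There is a binary family with $\varepsilon=0$ on which, for $l=o(D)$ and any $u$, every rule of the form $\operatorname{sign}\sum_{i\le l}w_i\psi_i(x)$ has $\mathrm{err}\ge1/2-o(1)$. The weights $w_i$ are arbitrary. The functions $\psi_i$ may depend on everything except the labels.*

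Theorems 1 and 3(a) give (1). For $\varepsilon>\frac1{2\gamma}$, it suffices to add random label flips to the example in (a). Part (d) covers SMIR with any kernel and fixed hyperparameters, since its closed-form solution is linear in the labels.

*Remark 2.* The bound can be evaluated without the hidden labels. At $m=0$, the statistic $\langle z_1,z_2\rangle$ estimates $\|f\|^2$ without bias and with variance at most $2/t+D/t^2$. So $O(\sqrt D)$ labels estimate the gap on the pool, as in Kong & Valiant (2018).

## 4. Related Works

*Compatibility bounds* (Balcan & Blum, 2010) express label complexity through the number of distinct classifiers that fit the unlabeled data. They leave this number to be bounded for each distribution. Under (M) it can be exponential in $D$, as in the example for Theorem 3(a).

*Mixture models* give concrete guarantees. For two rotationally symmetric clusters, self-training reaches the Bayes error with $O(D)$ labels (Frei et al., 2022). Separated Gaussian mixtures can be clustered without labels (Brubaker & Vempala, 2008; Anderson et al., 2024), as can affine images of symmetric log-concave product distributions with a margin (Cao & Vempala, 2023). These results give stronger conclusions on their own families, but they rely on the shape of the distribution. I know of no earlier sublinear label bound that uses only moments and the value of the information.

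*Learnability estimation* is closest in its assumptions. Kong & Valiant (2018) estimate the best squared loss from $O(\sqrt D)$ labels, given fourth-moment bounds and a known covariance. They observe that finding the predictor takes $\Omega(D)$ labels in general. Theorem 1 shows how much of the predictor can nevertheless be learned at almost the same sample size.

*Table 1. Label requirements at constant accuracy.*

| Method | Assumption on inputs | Labels | Classifier | Polynomial time |
|---|---|---|---|---|
| Self-training | Two symmetric clusters | $O(D)$ | Yes | Yes |
| Cluster, then label | Separated mixture | $O(1)$ | Yes | Yes |
| Learnability estimation | Moments | $O(\sqrt D)$ | No | Yes |
| SMIR (Theorem 3(d)) | Moments | $\Omega(D)$ | Yes | Yes |
| Theorem 1 | Moments | $O(D^{1/2+\eta})$ | Yes | Not known |
| Theorem 2 | Moments | $O(D^{3/4})$ | Yes | Yes |

Several tools in the proofs are borrowed.

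- Conditioning on Gaussian observations until the posterior stabilizes is stochastic localization (Eldan, 2020; El Alaoui & Montanari, 2022). A $\sqrt D$ information budget appears in the reweighting theorem of Barak et al. (2017).
- Cumulants are linked to Gaussian estimation by Schramm & Wein (2022). Proving normality from high cumulants alone, through Marcinkiewicz's theorem, is due to Janson (1988).
- The algorithm's outer loop follows multicalibration (Hébert-Johnson et al., 2018). Its use of Stein's identity to find directions follows non-Gaussian component analysis (Blanchard et al., 2006).
- Theorem 3(d) is a dimension argument in the style of Ben-David et al. (2002).

The new ingredients are the posterior central limit theorem of Appendix B and the noise cancellation in (3).

## 5. Conclusions

Under a moment condition, high SMI reduces the number of labels from $D$ to essentially $\sqrt D$, and the exact price is a factor $\pi/(\pi-2)$ in the loss.

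The results are asymptotic and have not been tested experimentally. The constants and the moment order come from a compactness argument and are not explicit. The exponent $1/2$ is proved optimal for the squared loss, but not for the classification error alone. Whether a polynomial-time learner can reach that exponent remains open.

# Appendix: Supplementary Material

## A. Common Lemmas

### A.1. Definitions

Norms of kernels are taken over pairs of independent pool points. The $L^2$ norm of a kernel is then the Hilbert–Schmidt norm of its operator, so $\|k\|_2=\sqrt D$. The letter $C$ denotes constants independent of $D$, of the pool, and of the parameters $\beta$ and $N$ introduced below.

**Lemma 2 (Tensor Lemma).** *If (M) holds on the pool, every $H\in V\otimes V$ satisfies $\|H\|_\nu\le\kappa^2\|H\|_2$. In particular, $\|k\|_\nu\le\kappa^2\sqrt D$.*

*Proof.* Take a singular value decomposition $H=\sum_i\sigma_iu_i\otimes v_i$. For fixed $x$, (M) gives

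$$\mathbb E_{x'}|H(x,x')|^\nu\le\kappa^\nu\Big(\sum_i\sigma_i^2u_i(x)^2\Big)^{\nu/2}.$$

By the triangle inequality and (M), the sum has $L^{\nu/2}$ norm at most $\kappa^2\sum_i\sigma_i^2$. □

### A.2. The Gaussian inequality and its stability

*Proof of Lemma 1.* We may assume that neither variable is constant. Let $G_0$ be $G$ standardized, let $\varphi$ be its density, and choose $\tau$ with $\Pr(G_0>\tau)=\mathbb Eb$. Among events of a given probability, half-lines maximize the absolute covariance with $G_0$. Hence $|\operatorname{Cov}(b,G_0)|\le\varphi(\tau)$.

The square $[-|\tau|,|\tau|]^2$ lies in the disc of radius $\sqrt2|\tau|$. Comparing their Gaussian measures gives $1-4\operatorname{Var}b\le1-e^{-\tau^2}$, that is, $\varphi(\tau)^2\le\frac2\pi\operatorname{Var}b$. Therefore

$$\operatorname{Var}(b-G)\ge\operatorname{Var}b-\operatorname{Cov}(b,G_0)^2\ge(1-2/\pi)\operatorname{Var}b.\qquad\square$$

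We use the theorem of Marcinkiewicz (1939): *a distribution whose characteristic function is the exponential of a polynomial is Gaussian, possibly degenerate.*

**Lemma 3 (Stability Lemma).** *For every $\rho\in(0,1)$ and integer $j_0\ge3$, there are $J\ge j_0$ and $\omega\in(0,\rho)$ with the following property. Let $b\in\{0,1\}$ and $r$ be finitely valued random variables. Then*

$$\operatorname{Var}b\le\gamma\operatorname{Var}(b-r)+\rho$$

*whenever one of these conditions holds:*

*(i) $\operatorname{Var}r\le1/\rho$, and the cumulants satisfy $|\mathrm{cum}_j(r)|\le\omega$ for $j_0\le j\le J$.*

*(ii) Some random variable $s$ stays within $\omega$ of a constant in $[-1/\rho,1/\rho]$, and $|\mathbb E(r^{j+1}-jsr^{j-1})|\le\omega$ for $0\le j\le J$. The second term is absent when $j=0$.*

*Proof.* Otherwise there is a sequence of counterexamples, all of one type, with $J\to\infty$ and $\omega\to0$. In case (i) we may center $r$. We show that every moment of $r$ stays bounded and that every limit law of $r$ is Gaussian. A subsequence of $(b,r)$ then converges in law together with its moments, contradicting Lemma 1.

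*Case (i).* Let $\lambda=\max_{2\le j<j_0}|\mathrm{cum}_j(r)|^{1/j}$, and suppose that $\lambda\to\infty$ along a subsequence. Then $r/\lambda$ has bounded cumulants of every order, and hence bounded moments. Its variance tends to $0$, so all its moments and cumulants tend to $0$. This contradicts the definition of $\lambda$.

Thus all cumulants and moments of $r$ stay bounded. A limit law has cumulants $\chi_j$ that vanish for $j\ge j_0$. Its moments $\mu_i$ satisfy

$$\sum_i|\mu_i|\frac{w^i}{i!}\le\exp\Big(\sum_{j<j_0}|\chi_j|\frac{w^j}{j!}\Big)<\infty\quad\text{for all }w>0.$$

Its characteristic function is therefore entire and equal to the exponential of a polynomial. By Marcinkiewicz's theorem, the law is Gaussian.

*Case (ii).* We have $\mathbb Er^{2i}\le\omega+(2i-1)(1+1/\rho)\mathbb Er^{2i-2}$, so all moments stay bounded. Along a subsequence, $s$ converges uniformly to a constant $s_0$. The limiting moments satisfy $\mu_1=0$ and $\mu_{j+1}=js_0\mu_{j-1}$. In particular $s_0=\mu_2\ge0$. These are the moments of $\mathcal N(0,s_0)$, which determine that law. □

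### A.3. Reduction to one class on a pool

**Lemma 4 (Histogram Lemma).** *Partition the pool into $M$ cells, and let $q(x)$ be the vector of class proportions in the cell of $x$. Let $\hat q$ be its estimate from $t$ fresh labels, taken uniform on unsampled cells. Then $\mathbb E\|\hat q-q\|^2\le2M/t$. Moreover, on the pool,*

$$R(\hat q)=R(q)+\|\hat q-q\|^2,\qquad \mathrm{err}(\hat q)\le R(q)+2\|\hat q-q\|.$$

*Proof.* If a cell of mass $w$ receives $K$ labels, its expected squared error is at most $2/(K+1)$. Also $\mathbb E\frac1{K+1}\le\frac1{(t+1)w}$. Summing over cells gives the first claim. The identity follows from orthogonality. The last claim follows from $1-\max_yq_y\le1-|q|^2$ and $R(q)=1-\mathbb E_x|q|^2$. □

**Lemma 5 (Reduction Lemma).** *Let $\alpha\le1$. Suppose that for each $\delta'>0$ there is an even $\nu'$ such that (2) is achievable with $C(\delta',\kappa)D^\alpha$ labels on every pool satisfying (M) with order $\nu'$. Then (4) is achievable with $CD^\alpha$ labels and $CD^{\nu'}$ unlabeled points, under the population condition (M) with $\nu=2\nu'$. Here $\delta'$ depends only on $c$ and $\delta$.*

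*Proof.* On a pool with information gap $\varepsilon'$, run the learner once for each class. Round its outputs down to multiples of $\delta'$, which raises each squared loss by at most $2\delta'$.

The rounded vectors partition the pool into at most $(1+1/\delta')^c$ cells. The class proportions $q$ form the best predictor that is constant on cells, so $\mathbb ER(q)\le\gamma\varepsilon'+3c\delta'$. Take $\delta'=\delta/(12c)$. By Lemma 4, a constant number of further labels makes both expected pool losses at most $\gamma\varepsilon'+\delta/2$.

To predict at a test input, use the training inputs together with that input as the pool, in random order. The pool gap satisfies $\mathbb E\varepsilon'\le\varepsilon$, because $q^*$ is a candidate in its definition.

Let $\phi$ be the feature vector of a population-orthonormal basis of $V$. By (M) and the triangle inequality, $\mathbb E|\phi|^{2j}\le\kappa^{2j}D^j$ for $j\le\nu'$. Apply Chebyshev's inequality for $j=2$ and $j=\nu'$. Except with probability $CD^{\nu'}/n$, both pool averages of $\phi^{\otimes j}$ are within $1/2$ of their expectations in Euclidean norm. On this event, $V$ has dimension $D$ on the pool and satisfies (M) there with $(\nu',2\kappa)$.

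Finally, the positions of the labeled points used and of the test point are uniform draws without replacement, independent of the shuffled pool and its labels. Their law is within $CD^2/n$ in total variation of draws with replacement. Both losses are bounded by $2$, so $u\ge CD^{\nu'}$ gives (4). □

## B. Proof of Theorem 1

By Lemma 5, it suffices to achieve (2) with $O(D^{1/2+\eta})$ labels. Put $\rho=\delta'/3$ and choose $j_0\ge3$ with $\eta(j_0-1)\ge1/2$. Take $J$ and $\omega$ from Lemma 3, and assume (M) on the pool with order $2J$.

There are finitely many targets $b$ and finitely many possible samples. The maps from samples to $[0,1]$-valued functions form a compact convex set, on which the risk is continuous and convex. By the minimax theorem, it suffices to achieve (2) *on average over an arbitrary known prior* on $b$.

Fix such a prior. For the analysis only, introduce observations

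$$Z_i=tf+\sqrt t\,G_i\quad(i=1,\dots,N),\qquad t=\beta D^{1/2+\eta},\quad\beta\ge1,$$

where the $G_i$ are independent standard Gaussian vectors in $V$. Let $\mathcal F_i$ be generated by $Z_1,\dots,Z_i$. Note that $\|f\|\le1$.

### B.1. Step 1: a time at which the posterior is stable

Put $M_{a,i}(x)=\mathbb E[f(x)^a\mid\mathcal F_i]$ for $1\le a\le J$. These are martingales in $i$, and $\|f^a\|^2\le\kappa^{2J}$. Their increments are orthogonal, so some deterministic $i<N$ satisfies

$$\sum_{a\le J}\mathbb E\|M_{a,i+1}-M_{a,i}\|^2\le J\kappa^{2J}/N.$$

Fix this $i$. Let $\chi_j(x)$ and $\chi_j^+(x)$ be the $j$-th cumulants of $f(x)$ given $\mathcal F_i$ and $\mathcal F_{i+1}$ respectively.

The $j$-th cumulant is a fixed linear combination of products of moments whose orders sum to $j$. Change the factors from time $i$ to time $i+1$ one at a time. Each resulting term is an increment times a product of moments of total order at most $J$.

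By Jensen's inequality, a moment of order $a$ has norm at most $\kappa^a$ in $L^{2J/a}$, taken jointly over $x$ and the observations. By Hölder's inequality, the product then has $L^2$ norm at most $\kappa^J$. The Cauchy–Schwarz inequality gives

$$\mathbb E\,\mathbb E_x|\chi_j^+(x)-\chi_j(x)|\le C/\sqrt N\qquad(j\le J).\tag{5}$$

### B.2. Step 2: high cumulants are small

Condition on $\mathcal F_i$, and define for $z\in V$

$$\Lambda(z)=\log\mathbb E\big[e^{\langle z,f\rangle-t\|f\|^2/2}\mid\mathcal F_i\big].$$

By Bayes' rule, $\nabla^j\Lambda(Z_{i+1})$ is the $j$-th cumulant tensor of $f$ given $\mathcal F_{i+1}$. In particular, $\|\nabla\Lambda\|\le1$ everywhere, and all higher derivatives are bounded.

For a smooth vector function $\psi$ with bounded derivatives, Bessel's inequality for Hermite polynomials states that

$$\|\mathbb E\nabla^{j-1}\psi(G)\|^2\le(j-1)!\,\mathbb E\|\psi(G)\|^2,$$

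where tensors carry the Euclidean norm. Apply it to $\psi(G)=\nabla\Lambda(tf+\sqrt t\,G)$ for each fixed $f$, and then average over $f$. The tensor $K_j=\mathbb E[\nabla^j\Lambda(Z_{i+1})\mid\mathcal F_i]$ thus satisfies

$$\|K_j\|\le\sqrt{(j-1)!}\;t^{-(j-1)/2}.\tag{6}$$

Write $k_x=k(\cdot,x)$. Since $f(x)=\langle f,k_x\rangle$, we have $\mathbb E[\chi_j^+(x)\mid\mathcal F_i]=\langle K_j,k_x^{\otimes j}\rangle$. Let $\sigma(x)$ be the sign of this number. By Lemma 2,

$$\big\|\mathbb E_x\sigma(x)k_x^{\otimes j}\big\|^2=\mathbb E_{x,x'}\sigma(x)\sigma(x')k(x,x')^j\le\kappa^{2j}D^{j/2}.$$

Combining this with (6), for $j_0\le j\le J$,

$$\mathbb E_x\big|\mathbb E[\chi_j^+(x)\mid\mathcal F_i]\big|\le CD^{j/4}t^{-(j-1)/2}\le C/\beta.$$

The last inequality uses $(1/2+\eta)(j-1)\ge j/2$ and $j\ge3$. Together with (5), this gives the posterior central limit estimate

$$\mathbb E\,\mathbb E_x|\chi_j(x)|\le C/\sqrt N+C/\beta\qquad(j_0\le j\le J).\tag{7}$$

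### B.3. Step 3: the posterior mean is accurate

Choose the constants $N$ and $\beta$ large. By (7), the probability over $x$ and $\mathcal F_i$ that $|\chi_j(x)|>\omega$ for some $j_0\le j\le J$ is then at most $\rho$. By Markov's inequality, $\operatorname{Var}(f(x)\mid\mathcal F_i)>1/\rho$ also has probability at most $\rho$.

Outside these events, Lemma 3(i) applies to the conditional law of $(b(x),f(x))$. On them, use $\operatorname{Var}b\le1/4$. Hence $g_*=\mathbb E[b\mid\mathcal F_i]$ satisfies

$$\mathbb E\|b-g_*\|^2=\mathbb E\,\mathbb E_x\operatorname{Var}(b(x)\mid\mathcal F_i)\le\gamma\,\mathbb E\|b-f\|^2+2\rho.\tag{8}$$

### B.4. Step 4: replacing Gaussian observations by labels

Let $Q$ be the law of $g_*$, and let $Q_b$ be its conditional law given $b$. Given $b$, each $Z_j$ has Kullback–Leibler divergence at most $t/2$ from $\mathcal N(0,tI)$. Therefore

$$\mathbb E\,\mathrm{KL}(Q_b\|Q)\le I(b;Z_1,\dots,Z_i)\le Nt/2.$$

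Now use the progressive mixture rule (Catoni, 2004) with prior $Q$. For labeled points $x_1,\dots,x_l$, put $\ell_j(g)=(b(x_j)-g(x_j))^2$. Let $g_j$ be the mean of $g$ under the measure proportional to $\exp(-\frac12\sum_{j'<j}\ell_{j'}(g))\,Q(dg)$.

The function $e^{-\ell_j(g)/2}$ is concave on $[0,1]$-valued $g$. Jensen's inequality, telescoping and the Gibbs variational inequality give

$$\sum_j\ell_j(g_j)\le-2\log\int e^{-\sum_j\ell_j/2}\,dQ\le\int\sum_j\ell_j\,dQ_b+2\,\mathrm{KL}(Q_b\|Q).$$

Output the average $g$ of $g_1,\dots,g_l$. It depends only on the prior and the labels. Given $b$, the function $g_j$ is independent of $x_j$, so convexity yields

$$\mathbb E\|b-g\|^2\le\mathbb E\|b-g_*\|^2+Nt/l.$$

With $l=\lceil Nt/\rho\rceil=O(D^{1/2+\eta})$, this and (8) give (2) on average over the prior. □

## C. Proof of Theorem 2

We show that the algorithm of Section 2.3 achieves (2). Put $\rho=\delta'/13$, and take $J$ and $\omega$ from Lemma 3 with $j_0=3$. Assume (M) on the pool with order $4J$. Let $M$ be the number of cells, and set

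$$\theta=\frac{\omega\rho}{6M},\qquad B=3J\kappa^{J+2},\qquad t=\lceil\beta D^{3/4}\rceil,\quad\beta\ge1.$$

### C.1. Step 1: accuracy of one round

Condition on the past and assume $\|r\|\le1$, so that $\|r\|_{4J}\le\kappa$. Write each copy as $z_i=r+\xi_i$. The $\xi_i$ are independent and centered, and their covariance operator satisfies $0\preceq\Gamma\preceq\Pi/t$. By Lemma 2,

$$\|\Gamma\|_{4J}\le\kappa^2\sqrt D/t,\qquad\|U\|_2=\|k\|_4^2\le\kappa^4D.$$

The second bound gives $\operatorname{rank}\Omega\le\kappa^8\sqrt D$, and so $\|\Omega\|_2\le\kappa^4D^{1/4}$.

For $|a|\le1$, $j\le J$ and $i\in\{1,2\}$, define

$$\zeta_i=\sum_{S\subseteq\{1,\dots,j\},\ |S|\ge i}a\,r^{j-|S|}\prod_{e\in S}\xi_e.$$

Let $L$ be a positive semidefinite operator. In $\mathbb E\langle\zeta_i,L\zeta_i\rangle$, cross terms between different sets vanish. With $w=ar^{j-|S|}$, the term for $S$ is

$$\mathbb E_{x,x'}L(x,x')w(x)w(x')\Gamma(x,x')^{|S|}\le\|L\|_2\,\|w\|_4^2\,\|\Gamma\|_{4|S|}^{|S|}$$

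by Hölder's inequality. Consequently

$$\mathbb E\langle\zeta_i,L\zeta_i\rangle\le C\|L\|_2\,(\beta D^{1/4})^{-i}.\tag{9}$$

Taking $L=\Omega$ gives $\mathbb E\|s-\Omega(r^2)\|^2\le C/\beta$.

Now condition on $s$, which fixes the cells. For a cell indicator $a$ and $1\le j\le J$, put

$$h=jar^{j-1},\qquad F=\Pi[ar^j-(\Omega h)r],\qquad \Delta=\hat h-\Omega h.$$

For $j=0$, put $h=0$ and $F=\hat F$. Applying (9) with $L=\Omega$ and with $L=\Omega U\Omega$ gives

$$\mathbb E\|\Delta\|^2\le C/\beta,\qquad\mathbb E\langle\Delta,U\Delta\rangle\le CD^{3/4}/\beta.\tag{10}$$

Let $\bar\xi=(\xi_1+\dots+\xi_j)/j$. Expanding (3), we obtain

$$\hat F-F=\Pi[(h-\hat h)\bar\xi]-\Pi[\Delta\,r]+\Pi\zeta_2.$$

We bound the three terms in turn.

*First term.* Let $v=h-\hat h$, which is independent of $\bar\xi$, and regard $v$ also as a multiplication operator. Given $v$, the expected squared norm of this term is at most

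$$\operatorname{tr}(\Pi v\Pi v\Pi)/t=\langle v,Uv\rangle/t.$$

We have $v=(I-\Omega)h-\Delta$, and these two parts lie in orthogonal invariant subspaces of $U$. Hence

$$\langle v,Uv\rangle\le D^{3/4}\|h\|^2+\langle\Delta,U\Delta\rangle.$$

By (10), the contribution is at most $C/\beta$.

*Second term.* For a unit vector $v'\in V$, we have $|\langle\Delta r,v'\rangle|\le\|\Delta\|\|r\|_4\|v'\|_4\le\kappa^2\|\Delta\|$. By (10), the contribution is at most $C/\beta$.

*Third term.* Inequality (9) with $L=\Pi$ and $i=2$ gives $C/\beta^2$.

Thus $\mathbb E\|\hat F-F\|^2\le C/\beta$. The same use of Hölder's inequality gives $\|h\|\le B$ and $\|F\|\le B-1$. Given $\hat F$, the statistic $T$ has mean $\langle\hat F,r\rangle$ and variance at most $\|\hat F\|^2/t$.

By Markov's inequality and a union bound, with probability at least $1-C/\beta$, all cells and all $j$ satisfy

$$\|s-\Omega(r^2)\|\le\theta/B,\qquad\|\hat F-F\|\le\theta,\qquad|T-\langle\hat F,r\rangle|\le\theta.\tag{11}$$

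### C.2. Step 2: termination

Under (11), an update has $\operatorname{sign}(T)\langle\hat F,r\rangle\ge2\theta$ and $\|\hat F\|\le B$. It therefore decreases $\|r\|^2$ by at least $3\theta^2/B^2$.

Initially $\|r\|\le1$. As long as (11) holds, this bound is maintained, and the algorithm stops within the allowed number of rounds. For a large constant $\beta$, (11) holds in every round with probability at least $1-\rho$.

In the stopping round, $|\langle F,r\rangle|\le5\theta$. Since $\Omega$ is self-adjoint,

$$\langle F,r\rangle=\mathbb E_x\,ar^{j+1}-\langle h,\Omega(r^2)\rangle.$$

Replacing $\Omega(r^2)$ by $s$ costs at most $\theta$. So for every cell and every $0\le j\le J$,

$$\big|\mathbb E_x\,a\,(r^{j+1}-jsr^{j-1})\big|\le6\theta.\tag{12}$$

### C.3. Step 3: the final partition

By (12) with $j=1$, the cells $\{s>1/\rho\}$ and $\{s<-1/\rho\}$ have masses at most $2\rho$ and $\rho$. The third outer cell has mass at most $2\rho$, because $\|m\|\le2$. Cells of mass below $\rho/M$ have total mass at most $\rho$.

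On every other cell, (12) gives condition (ii) of Lemma 3. On such a cell, $b-r=(b-f)+m$, and $m$ varies by at most $\omega$. Averaging over all cells,

$$\mathbb E_x\operatorname{Var}(b\mid\text{cell})\le\gamma(\|b-f\|+\omega)^2+\rho+\tfrac{6\rho}4\le\gamma\|b-f\|^2+11\rho.$$

Failure of (11) adds at most $\rho$ to the risk. By Lemma 4, estimating the cell frequencies adds at most $\rho$ when $\beta$ is large. This proves (2) with a constant number of blocks, that is, with $O(D^{3/4})$ labels.

Computing $\Pi$ and $\Omega$ takes one orthogonalization and one eigendecomposition, which we count as $O(n^3)$ operations. The rest is a constant number of matrix–vector products. Lemma 5 completes the proof. □

## D. Proof of Theorem 3

### D.1. Parts (a) and (b)

Let $X=(A,i,j,G)$, where $A\sim\mathrm{Bernoulli}(\alpha)$, $(i,j)$ is a uniform ordered pair of distinct classes, and $G\sim\mathcal N(0,I_d)$. These three are independent. For a unit vector $w$, put $b_w(G)=\mathbf 1\{\langle w,G\rangle>\tau\}$. Set $Y=j$ if $Ab_w(G)=1$, and $Y=i$ otherwise.

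Let $V$ consist of the functions that, for each value of $(A,i,j)$, are polynomials in $G$ of degree at most $d_0$. The classes are balanced, $D=\Theta(d^{d_0})$, and the family is regular by Gaussian hypercontractivity. The input distribution does not depend on $w$.

Draw $w$ uniformly, and give the learner all $l$ training bits $b_w(G_1),\dots,b_w(G_l)$. These divide the sphere into at most $2^l$ cells. Let $w'$ be an independent draw from the posterior. Summing the spherical cap bound over the cells gives

$$\Pr\{|\langle w,w'\rangle|>\lambda\}\le2^{l+1}e^{-d\lambda^2/2}.$$

Hence $\mathbb E|\langle w,w'\rangle|\to0$ when $l=o(d)$.

Let $P$ be the posterior probability that the test bit equals $1$, and let $p_0=\mathbb Eb_w$. By the Hermite expansion,

$$\mathbb E(P-p_0)^2=\mathbb E\operatorname{Cov}_G(b_w,b_{w'})\le\mathbb E|\langle w,w'\rangle|\to0.$$

The Bayes values of $R$ and $\mathrm{err}$ therefore tend to $2\alpha p_0(1-p_0)$ and $\alpha\min(p_0,1-p_0)$.

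For (a), take $\tau=0$, $d_0=1$ and $\alpha=2\gamma\varepsilon$. The gap is $2\alpha(\frac14-\frac1{2\pi})=\varepsilon$, and both limits equal $\alpha/2=\gamma\varepsilon$.

For (b), take $c=2$, $\alpha=1$, $\tau=1/2$ and $d_0=2$, so that $l=o(\sqrt D)$ means $l=o(d)$. The normalized Hermite coefficients of $b_w$ of orders one and two are $\varphi(\tau)$ and $\tau\varphi(\tau)/\sqrt2$. Thus

$$\varepsilon=2\big[p_0(1-p_0)-\tfrac98\varphi(\tfrac12)^2\big]<0.148.$$

This gives $\gamma\varepsilon<0.408$, whereas $2p_0(1-p_0)>0.426$. □

### D.2. Part (c)

Let $Y$ be uniform on $\{\pm1\}$ and $w$ uniform on the unit sphere of $\mathbb R^d$. Let $X=Yw+g$, with $g$ an independent standard Gaussian vector in $w^\perp$, and let $V$ be the affine functions. For each $w$, the input is isotropic and $\varepsilon=0$. The family is regular.

Given all labels, the joint law of the training inputs and the test input $x_0$ is rotation invariant. Their Gram matrix, together with the training labels, is therefore sufficient for $y_0$.

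Write $y_ix_i=w+g_i$, and let $W$ be the Gram matrix of $g_1,\dots,g_l$. It is independent of $y_0$. The remaining statistics are $v=(\langle x_0,y_ix_i\rangle)_{i\le l}$ and $|x_0|^2$. Given $W$ and $y_0$,

$$v\sim\mathcal N(y_0\mathbf 1,W),\qquad|x_0|^2=1+(v-y_0\mathbf 1)^\top W^{-1}(v-y_0\mathbf 1)+\Xi,$$

where $\Xi$ is an independent chi-squared variable with $d-1-l$ degrees of freedom.

Put $\lambda^2=\mathbf 1^\top W^{-1}\mathbf 1$. The mean of an inverse Wishart matrix gives $\mathbb E\lambda^2=l/(d-l-2)\to0$.

The two laws of $v$ are within $\lambda$ in total variation. Given $v$, the two laws of $|x_0|^2$ differ by the shift $4\cdot\mathbf 1^\top W^{-1}v$, whose mean absolute value is at most $4(\lambda^2+\lambda)$. The density of $\Xi$ is unimodal and at most $1/2$. So the total variation distance between the cases $y_0=\pm1$ is at most $\mathbb E(3\lambda+2\lambda^2)\to0$. □

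### D.3. Part (d)

Let $X$ be uniform on $\{\pm1\}^d$, let $V$ be the affine functions, and let $Y=X_j$ for an unknown $j$. This family is regular and has $\varepsilon=0$.

Fix the training inputs and the learner's randomness. This fixes $\psi=(\psi_1,\dots,\psi_l)$, and each $j$ determines a weight vector $w^{(j)}\in\mathbb R^l$. By Sauer's lemma, as $x$ varies, the vector $(\operatorname{sign}\langle w^{(j)},\psi(x)\rangle)_{j\le d}$ takes at most $(ed/l)^l=2^{o(d)}$ values.

Let $\bar e$ be the classification error averaged over $j$, and let $H_2$ be the binary entropy. Fano's inequality in each coordinate and concavity give

$$d=H(X)\le o(d)+d\,H_2(\bar e).$$

Hence $\bar e\ge1/2-o(1)$, uniformly over the fixed inputs and randomness. □
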